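\documentclass[runningheads]{llncs}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\BC}{\mathrm{BC}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\Mid}{\,\|\,}
\begin{document}
\sloppy

\title{The Instance-Optimal Label Complexity of Bhattacharyya Rejection}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
Rejectors derived from ideal distributions abstain when a divergence between the Bayes posterior and the model's prediction is large. Joint ideal distributions give a skewed Bhattacharyya divergence, and Chow's Rule gives the KL divergence.
As the Bayes posterior is never observed, we ask how many labels per input a consistent loss for these rejectors must use.
For the Bhattacharyya rejector we answer this for every prediction, on finite or countable label spaces. Accepting below level $a$ and rejecting above level $b$ takes of order $1+a/\sqrt{bt}$ labels, where $t$ is an explicit quantile of the predicted probabilities. With fewer labels, no learner beats a coin flip in the worst case, however many inputs it sees.
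Chow's Rule behaves differently. For a Zipf prediction, no finite number of labels suffices when $b/a$ is below a critical ratio, which we find exactly.
Our main tool also shows that the threshold degree of Statistical Distance from Uniform on $L$ points is $\Theta(\sqrt L)$.
\end{abstract}

\section{Introduction}

In post-hoc learning to reject, a fixed model outputs class-probabilities $\eta(x)\in\triangle(\cY)$ for each input $x\in\cX$, and we learn a function $r\colon\cX\to\{0,1\}$ marking the inputs on which to abstain. We let $\cY$ be finite or countable, so that labels may be classes or strings, and we write $\eta^\star(x)$ for the Bayes posterior.

The density ratio framework~\cite{shsn} obtains rejectors from ideal distributions, which reweight the data in favour of the model. For the loss $-\log(\eta_y(x)/\eta_y^\star(x))$, Soen~\cite{soen} showed that these rejectors threshold divergences. With $p=\eta^\star(x)$ and $q=\eta(x)$, the marginal ideal distribution recovers Chow's Rule~\cite{chow} and thresholds $\KL(p\Mid q)$. The joint ideal distribution with regularization weight $\lambda>1$ thresholds the Bhattacharyya divergence $-\log\BC_\beta(p\Mid q)$ of skew $\beta=1-1/\lambda$. Equivalently, it thresholds
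\begin{equation}
 D_\beta(p\Mid q)=1-\BC_\beta(p\Mid q),\qquad
 \BC_\beta(p\Mid q)=\sum_{y\in\cY}p_y^\beta q_y^{1-\beta}.
\end{equation}
Both rules abstain where the model is wrong, rather than where the label is merely noisy. However, the loss behind them contains $\eta^\star$, so it cannot be evaluated on data. The trainable density ratio objectives of~\cite{stjn} need a task loss that can be evaluated, and do not remove this obstacle.

A known remedy is to collect $k$ independent labels for each input, from annotators or from a teacher model. Multi-observation losses were introduced in~\cite{cfmw}. Two labels reveal the squared error of a model~\cite{jtdm}, and larger $k$ approximates averages of other uncertainty measures~\cite{aggpw}. Estimating a divergence at a single input with $L$ classes takes of order $L/\log L$ labels~\cite{vv,wy,hjw}, and tolerant testing at a single input is studied in~\cite{cjkl}. These results do not determine the $k$ needed for rejection. A learner can pool arbitrarily many inputs, and it needs only the side of a threshold, not the value of the divergence.

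In this paper, we determine the least $k$, written $k^\star$, for which some loss consistently accepts when the divergence is at most $a$ and rejects when it is at least $b$. For the Bhattacharyya rejector, Theorem~\ref{thm:bhatta} gives, informally,
\begin{equation}
 k^\star\asymp 1+\frac{a}{\sqrt{b\cdot t_q(m^\star)}} .
\end{equation}
Here $t_q(m)$ is the probability of the label at which the least likely labels of $q$ accumulate mass $m$, and $m^\star$ is an explicit level of order $b$. Thus $k^\star$ is always finite, and it ignores the far tail of the model. For Chow's Rule on a countable space, $k^\star$ is infinite below a critical value of $b/a$ determined by that tail (Theorem~\ref{thm:zipf}). For a uniform prediction it has order $\sqrt{L/\log L}$ (Theorem~\ref{thm:flat}).

The lower bounds need two priors on $p$ whose $k$-label laws are \emph{exactly} equal, and which lie \emph{entirely} on opposite sides of the thresholds. The moment matching priors of~\cite{wy,cjkl} have these properties only approximately, and a learner with enough inputs can exploit any error. The closest exact result that we know of is by Bouland et al.~\cite{bchtv}, who show that approximating entropy with any positive advantage takes $\tilde\Omega(L^{1/4})$ samples. We obtain the optimal exponent $1/2$, with no logarithmic loss.

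\section{Chow's Rule and Repeated Labels}

Throughout, $q$ has full support, as a softmax output does, and $D$ is $\KL$ or $D_\beta$ with $\beta\in(0,1)$. An example is an input $X$ together with labels $Y_1,\dots,Y_k$ drawn independently from $\eta^\star(X)$. Given losses $\ell_x\colon\cY^k\to[0,\infty)$ and a cost $c$, the rejection objective is
\begin{equation}\label{eq:obj}
 \min_{r}\ \E\big[(1-r(X))\,\ell_X(Y_1,\dots,Y_k)\big]+c\cdot\Pr[r(X)=1].
\end{equation}
Chow's Rule minimizes (\ref{eq:obj}) by rejecting wherever the conditional risk of $\ell_x$ is at least $c$. We ask when this minimizer can reproduce a divergence rejector.

\begin{definition}
Let $0<a<b$. A loss $\ell\colon\cY^k\to[0,\infty)$ is \emph{consistent} for $(D,q,a,b)$ if there is a cost $c$ such that, for all $p\in\triangle(\cY)$,
\[
 D(p\Mid q)\le a\ \Longrightarrow\ \E_{p^{\otimes k}}[\ell]<c,
 \qquad
 D(p\Mid q)\ge b\ \Longrightarrow\ \E_{p^{\otimes k}}[\ell]>c.
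\]
The \emph{label complexity} $k^\star_D(q;a,b)$ is the least $k\ge1$ that admits a consistent loss, or $\infty$ if there is none.
\end{definition}

The loss may depend on $q=\eta(x)$, and rescaling makes the cost the same at every input. Hence, once $k\ge k^\star$ at every input, Chow's Rule for (\ref{eq:obj}) makes the correct decision whenever the divergence lies outside $(a,b)$. The obstruction to consistency is the following.

\begin{definition}
A \emph{$k$-blind pair} consists of finitely supported priors $\pi_0$ on $\{p:D(p\Mid q)\le a\}$ and $\pi_1$ on $\{p:D(p\Mid q)\ge b\}$ such that $\E_{\pi_0}[p^{\otimes k}]=\E_{\pi_1}[p^{\otimes k}]$.
\end{definition}

A $k$-blind pair forces $k^\star>k$. It also defeats learners that do not minimize a loss.

\begin{lemma}\label{lem:blind}
If $\cY$ is finite, a $k$-blind pair exists for every $1\le k<k^\star$.
For any $\cY$, suppose that a $k$-blind pair exists, and let $N\ge1$ and $\delta>0$. Take $\eta\equiv q$ and the uniform marginal on a finite $\cX$ with $|\cX|\ge N^2/\delta$. Then for every learner using $N$ examples there is an $\eta^\star$, with no divergence in $(a,b)$, for which the learned rejector is wrong on a fresh input with probability at least $1/2-\delta$.
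\end{lemma}

Thus $k^\star$ marks the point at which distribution-free learning becomes possible. We do not optimize the number of inputs, which may be very large when $k$ is close to $k^\star$.

\section{Consistent Losses and Masked Posteriors}

Both divergences have the form $\sum_y q_yf(p_y/q_y)$ with $f\ge0$. For $D_\beta$ and $\KL$ the generators are, respectively,
\[
 f_\beta(u)=\beta u+1-\beta-u^\beta,\qquad f_1(u)=u\log u-u+1 .
\]
A polynomial of degree $k$ in finitely many bounded linear functionals of $p$ is the expectation of a bounded function of $k$ labels. Adding a constant makes this function a loss. Upper bounds on $k^\star$ therefore follow from polynomial approximations of $f$. For rejection, it suffices to control the relative error on the likelihood ratios of accepted posteriors.

\begin{lemma}\label{lem:poly}
Let $\beta,\xi\in(0,1]$, $R\ge1+\xi$ and $K\ge1$. There is a polynomial $g$ of degree at most $C_{\beta,\xi}(1+\sqrt{K/R})$ with $g\ge f_\beta$ on $[0,\infty)$ and $g\le Rf_\beta$ on $[0,K]$.
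\end{lemma}

The lower bounds are the harder part. They all come from the next theorem, which says that a small amount of added mass can hide the difference between a flat vector and a sparse one from every polynomial of low degree.

\begin{theorem}[Masking]\label{thm:mask}
There is an absolute constant $A\ge1$, and for each $\varepsilon\in(0,1/2]$ a constant $A_\varepsilon\ge1$, with the following property. Let $k,n\ge1$ be integers, let $M\ge2$ and $A_\varepsilon k^2\le J\le n/M$, and put $T=A\sqrt{nM/J}$.

Call $s\in\{0,M\}^n$ \emph{sparse} if $|\sum_is_i-n|\le\varepsilon n$. Call $u\in\R^n$ a \emph{mask} of a vector $s$ if $u=s$ outside a set $I$ of at most $2J$ coordinates, and on $I$
\begin{equation}\label{eq:mask}
 u_i=Tw_i,\qquad w_i\ge1,\qquad \sum_{i\in I}\min\Big\{w_i^2,\frac{J}{k^2}w_i\Big\}\le AJ .
\end{equation}
Then there are finitely supported random vectors $U^0$ and $U^1$ such that $U^0$ is always a mask of $\mathbf 1=(1,\dots,1)$, $U^1$ is always a mask of a sparse vector, and $\E P(U^0)=\E P(U^1)$ for every polynomial $P$ of total degree at most $k$.
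\end{theorem}

We record three consequences of the definitions. As $T\ge M$, masking never decreases a coordinate. A mask of a sparse vector has at most $4n/M$ non-zero coordinates. Finally, each minimum in (\ref{eq:mask}) is at least $w_i$, so
\begin{equation}\label{eq:mass}
 \frac1n\sum_{i\in I}u_i\le A^2\sqrt{MJ/n}.
\end{equation}

To obtain posteriors, let $u\mapsto z(u)$ be an affine map sending masks to non-zero finite measures on $\cY$, and write $|z|$ for total mass. Let $\pi_j$ put weight proportional to $\Pr[U^j=u]\,|z(u)|^k$ on $p=z(u)/|z(u)|$. Then
\begin{equation}\label{eq:normalize}
 \E_{\pi_j}[p^{\otimes k}]=\frac{\E[z(U^j)^{\otimes k}]}{\E[|z(U^j)|^k]}
\end{equation}
does not depend on $j\in\{0,1\}$. Normalization thus introduces no error.

\begin{remark}
The masking noise follows a law with tail of order $\exp(-w^{1/4})$, whose moment problem is indeterminate, tilted by $\exp(-w/k)$. A finite-degree form of Krein's argument~\cite{akh} shows that the tilt preserves the indeterminacy up to degree $k$. The tilt also makes violations of (\ref{eq:mask}) exponentially rare in $k$, and hypercontractivity~\cite{od} then removes them completely. Rapidly decaying dual witnesses appear in~\cite{bkt}, and a different method for removing promise violations appears in~\cite{bchtv}.
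\end{remark}

A first consequence concerns the Statistical Distance from Uniform problem.

\begin{corollary}\label{cor:sdu}
For each $\delta\in(0,1/4]$ there are $c_0,C>0$ such that the following hold.
\begin{enumerate}
\item For $1\le k\le c_0\sqrt L$, some mixture of distributions within total variation $\delta$ of uniform on $[L]$ has exactly the same $k$-sample law as some mixture of distributions that are each supported on at most $\delta L$ points.
\item Let $N\ge CL$, and consider the lists $x\in[L]^N$ whose empirical distribution has total variation at most $\delta$, or at least $1-\delta$, from uniform. The least degree of a polynomial in the indicators of the events $x_i=y$ that is positive on the first kind and negative on the second is $\Theta_\delta(\sqrt L)$ as $L\to\infty$.
\end{enumerate}
\end{corollary}

The degree in the second part is the threshold degree, which is the query complexity of achieving any positive advantage. Bun, Kothari and Thaler~\cite{bkt} proved a lower bound of $\tilde\Omega(\sqrt L)$ on the approximate degree of this problem, which is a larger quantity. Moment matching is used for quantum query lower bounds in~\cite{kmss}.

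\section{The Label Complexity of the Bhattacharyya Rejector}

For $m\in(0,1)$, define the cutoff
\begin{equation}
 t_q(m)=\inf\Big\{t:\sum_{y:\,q_y\le t}q_y\ge m\Big\}>0 .
\end{equation}
Up to ties, this is the smallest probability kept by nucleus sampling~\cite{hol} at mass $1-m$.

To identify the relevant $m$, let $d(w,m)=1-w^\beta m^{1-\beta}-(1-w)^\beta(1-m)^{1-\beta}$ be the binary form of $D_\beta$, and set
\begin{equation}
 w(m,a)=\max\{w\in[0,1]:d(w,m)\le a\},\qquad G(m,a)=w(m,a)^\beta m^{1-\beta}.
\end{equation}
In words, $G(m,a)$ is the most that a set of labels with model mass $m$ can contribute to the Bhattacharyya coefficient of an accepted posterior. The \emph{critical mass} $m^\star$ is the unique solution of
\begin{equation}
 G(m^\star,a)=b-a .
\end{equation}
It is the least mass for which losing this contribution turns acceptance into rejection.

\begin{theorem}\label{thm:bhatta}
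Let $\beta,\gamma\in(0,1)$. There are $c_0,C>0$, depending only on $\beta$ and $\gamma$, such that for every $q$ on a finite or countable $\cY$ and all $a>0$ with $(1+\gamma)a\le b\le1-\gamma$,
\begin{equation}\label{eq:main}
 \frac{c_0\,a}{\sqrt{b\cdot t_q((1+\gamma)m^\star)}}
 \ \le\ k^\star_{D_\beta}(q;a,b)\ \le\
 C\left(1+\frac{a}{\sqrt{b\cdot t_q((1-\gamma)m^\star)}}\right).
\end{equation}
Moreover $c_0b\le m^\star\le b$, and a $k$-blind pair exists for every positive integer $k$ not exceeding the left side of (\ref{eq:main}).
\end{theorem}

Since $k^\star\ge1$, the bounds agree up to constants whenever the two cutoffs are comparable. As $\gamma$ may be arbitrarily small, the theorem locates the critical mass exactly. Intuitively, $k$ labels resolve the classes whose predicted probability exceeds about $a^2/(bk^2)$, and rejection is possible when the remaining classes have mass below $m^\star$. The required $k$ can be computed from the model's output before any label is collected.

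\begin{example}\label{ex:rates}
For $q$ uniform on $L$ classes, $k^\star\asymp1+a\sqrt{L/b}$. With $b=2a$ this is $1+\sqrt{aL}$, so a stricter rejector needs \emph{fewer} labels per input. For the Zipf prediction $q_y\propto y^{-2}$ on the positive integers, $t_q(m)\asymp m^2$ and $k^\star\asymp1+ab^{-3/2}$. With $b=2a$ this is $a^{-1/2}$, and the dependence on $a$ is reversed.
\end{example}

\section{Comparison to the KL Divergence}

The Bhattacharyya rejector is known to be less aggressive than Chow's Rule~\cite{soen}. We now show that the two also differ in whether they can be learned at all. Define the tail index
\[
 \alpha(q)=\inf\Big\{s>0:\sum_y q_y^s<\infty\Big\}\in[0,1].
\]

\begin{theorem}\label{thm:zipf}
Let $\cY$ be countable and $0<a<b<\infty$. If $(1-\alpha(q))\,b>a$, then $k^\star_{\KL}(q;a,b)<\infty$. If $(1-\alpha(q))\,b<a$, then $k$-blind pairs exist for every $k$, and $k^\star_{\KL}(q;a,b)=\infty$.
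\end{theorem}

We leave the case of equality open. For $q_y\propto y^{-s}$ with $s>1$, the critical ratio is $b/a=s/(s-1)$. For $q_y\propto1/(y\log^2(y+1))$, no finite number of labels separates any two KL thresholds. In both cases, Theorem~\ref{thm:bhatta} gives a finite label complexity for every pair of Bhattacharyya thresholds. This is an operational reason to prefer the joint ideal distribution on large label spaces.

For flat predictions, the comparison goes slightly the other way.

\begin{theorem}\label{thm:flat}
Fix $0<a<b<\infty$ and let $q$ be uniform on $[L]$. Then $k^\star_{\KL}(q;a,b)=\Theta_{a,b}(\sqrt{L/\log L})$ as $L\to\infty$.
\end{theorem}

The saving over Example~\ref{ex:rates} arises because an accepted posterior now has likelihood ratios of order at most $L/\log L$, rather than $L$. Here $\KL(p\Mid q)$ is $\log L$ minus the entropy of $p$. Hence approximating entropy within any fixed additive error, with any success probability above $1/2$, takes $\Omega(\sqrt{L/\log L})$ samples. This improves the bound $\tilde\Omega(L^{1/4})$ of~\cite[Section 7.3]{bchtv}.

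\newpage
\section*{Appendix}
\appendix

\section{Proof of Lemma~\ref{lem:blind}}

\begin{proof}
For finite $\cY$, the sets $\{p^{\otimes k}:D\le a\}$ and $\{p^{\otimes k}:D\ge b\}$ are compact. If their convex hulls are disjoint, a linear functional strictly separates them, and adding a constant makes it a consistent loss. For $k<k^\star$ the hulls therefore meet, and a common point gives a blind pair.

For the second claim, draw a fair bit $\theta$, and then draw $\eta^\star(x)\sim\pi_\theta$ independently for each $x$. The correct decision at every input is $\theta$. The $N$ training inputs are distinct with probability at least $1-\delta$. Given that they are, the data have the same law for both values of $\theta$, so the learner errs with probability $1/2$. Some realization of $\eta^\star$ has error at least the average. \qed
\end{proof}

\section{Proof of Lemma~\ref{lem:poly}}

\begin{proof}
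For $\beta<1$ we have $u^\beta=\frac{\sin\pi\beta}{\pi}\int_0^\infty\frac{us^{\beta-1}}{u+s}\dd s$. Subtracting this from its tangent at $u=1$ gives
\[
 f_\beta(u)=(u-1)^2\varphi(u),\qquad \varphi(u)=\int_0^\infty\frac{\omega(s)}{u+s}\dd s,\qquad \omega(s)=\frac{\sin\pi\beta}{\pi}\frac{s^\beta}{(1+s)^2}.
\]
Dividing by $1-\beta$ and letting $\beta\to1$ gives the same representation of $f_1$, with $\omega(s)=s/(1+s)^2$. The function $\varphi$ is continuous and decreasing on $[0,\infty)$. It is log-convex, being a mixture of log-convex functions. Hence, for $u,\sigma\ge0$,
\begin{equation}\label{eq:shift}
 \frac{\varphi(\sigma)}{\varphi(0)}\,\varphi(u)\le\varphi(u+\sigma)\le\varphi(u).
\end{equation}
Also $\varphi(\sigma)\ge(1+\sigma)^{-1}\int_0^1\omega$. Together with continuity at $0$, this gives a $C_1=C_1(\beta,\xi)$ such that $\varphi(0)/\varphi(\sigma)\le1+\xi/4+C_1\sigma$ for all $\sigma\ge0$. Write $R=1+x$, where $x\ge\xi$, and take $\sigma=x/(4C_1)$. Then $\varphi(0)/\varphi(\sigma)\le1+x/2$ and $\sigma\ge\xi R/(8C_1)$.

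Let $\delta=\xi/9$, and let $j$ be the least positive odd integer with $2j^2\sigma/K\ge1/\delta$. With $\mathsf T_j$ the Chebyshev polynomial, define for $s\ge\sigma$
\[
 r_s(u)=\frac1{u+s}\left(1-\frac{\mathsf T_j(1-2u/K)}{\mathsf T_j(1+2s/K)}\right).
\]
This is a polynomial of degree $j-1$, as the bracket vanishes at $u=-s$. We have $\mathsf T_j(1+2s/K)\ge1+2j^2s/K\ge1/\delta$. Moreover, $\mathsf T_j(1-2u/K)$ lies in $[-1,1]$ for $u\in[0,K]$, and is negative for $u>K$. So $(u+s)r_s(u)$ is at least $1-\delta$ on $[0,\infty)$ and at most $1+\delta$ on $[0,K]$. Put
\[
 g(u)=\frac{\varphi(0)}{(1-\delta)\varphi(\sigma)}\,(u-1)^2\int_0^\infty r_{s+\sigma}(u)\,\omega(s)\dd s .
\]
The integral converges absolutely on $[0,K]$, and hence coefficientwise. Thus $g$ is a polynomial of degree at most $j+1$. By (\ref{eq:shift}), $g\ge f_\beta$ on $[0,\infty)$. On $[0,K]$ we get $g\le\frac{1+\delta}{1-\delta}(1+x/2)f_\beta\le(1+\xi/3)(1+x/2)f_\beta\le Rf_\beta$. \qed
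\end{proof}

\section{Proof of Theorem~\ref{thm:mask}}

In this section, $C,C_1,C_2$ are absolute constants. Let $X$ have density $Z^{-1}\exp(-x-x^4/k)$ on $[0,\infty)$, where $e^{-2}\le Z\le1$, and let $\mu$ be the law of $3+X^4$. We need three lemmas. The first bounds a polynomial away from the support of $\mu$, uniformly in $k$.

\begin{lemma}\label{lem:krein}
Every polynomial $g$ of degree at most $k$ satisfies $\sup_{[0,1]}|g''|\le C\int|g|\dd\mu$.
\end{lemma}

\begin{proof}
Assume $\int|g|\dd\mu=1$, and let $F(s)=g(3+s^2)$, an even polynomial of degree at most $2k$. Substituting $s=x^2$ and using $2\sqrt s\le e^{\sqrt s}$ gives
\[
 \int_0^\infty|F(s)|e^{-V(s)}\dd s\le1,\qquad V(s)=2\sqrt s+s^2/k .
\]
As $V\le3k$ on $[0,k]$, we have $\int_{-k}^k|F|\le2e^{3k}$. Expanding in Legendre polynomials gives $\sup_{[-k,k]}|F|\le\frac{(2k+1)^2}{2k}\int_{-k}^k|F|\le e^{6k}$. Chebyshev's growth bound then gives $|F(s)|\le e^{6k}(2s/k)^{2k}$ for $s\ge k$. Using $\log^+|F|\le|F|e^{-V}+V$ on $[0,k]$, we obtain
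\[
 \int_0^\infty\frac{\log^+|F(s)|}{1+s^2}\dd s
 \le1+\int_0^k\frac{V(s)}{1+s^2}\dd s+\int_k^\infty\frac{6k+2k\log(2s/k)}{s^2}\dd s\le C .
\]
For complex $z$ with $|z|\le2$, put $\zeta=i\sqrt{3-z}$. Then $g(z)=F(\zeta)$, $\operatorname{Im}\zeta\ge1$ and $|\zeta|\le\sqrt5$. The Poisson inequality in the upper half-plane holds for each linear factor of $F$, so
\[
 \log|F(\zeta)|\le\frac1\pi\int_\R\frac{\operatorname{Im}\zeta}{|s-\zeta|^2}\log^+|F(s)|\dd s\le C .
\]
Cauchy's estimate on unit circles centred in $[0,1]$ now bounds $g''$. \qed
\end{proof}

The other two lemmas show that a low-degree polynomial that is positive on a typical set has positive mean. For any random variable $F$ with finite fourth moment and any $H\ge1$,
\begin{equation}\label{eq:positive}
 \|F\|_4\le H\|F\|_2\ \text{ and }\ \Pr[F\le0]<\frac1{4H^4}\quad\Longrightarrow\quad\E F>0 .
\end{equation}
Indeed, H\"older's inequality $\|F\|_2\le\|F\|_1^{1/3}\|F\|_4^{2/3}$ gives $\|F\|_2\le H^2\|F\|_1$, and $\E F\ge\|F\|_1-2\|F\|_2\sqrt{\Pr[F\le0]}$.

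\begin{lemma}\label{lem:noise}
The following holds if $A$ is a large enough absolute constant. Let $\nu$ be a probability measure with $\frac12\le\mathrm d\nu/\mathrm d\mu\le\frac32$, let $J\ge k^2$ and let $j\le2J$. If a polynomial $P$ of degree at most $k$ is positive at all $w\in[1,\infty)^j$ with $\sum_i\min\{w_i^2,Jw_i/k^2\}\le AJ$, then $\E_{\nu^{\otimes j}}P>0$.
\end{lemma}

\begin{proof}
Let $\psi(w)=\min\{k^2w^2/J,w\}$, so that the constraint reads $\sum_i\psi(w_i)\le Ak^2$. From $e^x\le1+xe^x$ we get $e^{\psi(w)/k}\le1+(k/J)w^2e^{w/k}$. The factor $e^{w/k}$ cancels the tilt in $\mu$, so $\int w^2e^{w/k}\dd\nu\le C_1$. By Markov's inequality,
\begin{equation}\label{eq:tail}
 \Pr[P\le0]\le e^{-Ak}(1+C_1k/J)^{2J}\le e^{(2C_1-A)k}.
\end{equation}

We next compare norms. Carbery and Wright~\cite{cw} show that, under any log-concave probability measure, polynomials of degree $d$ satisfy $\|g\|_4\le C^d\|g\|_2$. The law of $X$ is log-concave, a polynomial of degree $d$ in $3+X^4$ has degree $4d$ in $X$, and $\nu$ is comparable to $\mu$. Hence the orthonormal polynomials $e_0=1,e_1,\dots$ of $\nu$ satisfy $\|e_d\|_{L^4(\nu)}\le C_2^d$, with $C_2\ge1$.

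Define a linear operator on polynomials by $\mathcal Re_d=(4C_2)^{-d}e_d$. Let $g=\sum_dg_de_d$ and $v^2=\sum_{d\ge1}g_d^2$. Then $\mathcal Rg-g_0$ has mean zero and $L^4$ norm at most $\sum_{d\ge1}4^{-d}|g_d|\le v/3$. Therefore
\[
 \E(\mathcal Rg)^4\le g_0^4+\tfrac23g_0^2v^2+\tfrac4{27}|g_0|v^3+\tfrac1{81}v^4\le(g_0^2+v^2)^2,
\]
that is, $\|\mathcal Rg\|_4\le\|g\|_2$. This inequality tensorizes in the usual way. For two groups of variables, Minkowski's inequality gives
\[
 \E(\mathcal R_2\mathcal R_1g)^4\le\E_1\big[(\E_2(\mathcal R_1g)^2)^2\big]\le\Big(\E_2\big[(\E_1(\mathcal R_1g)^4)^{1/2}\big]\Big)^2\le(\E g^2)^2 ,
\]
and induction covers $j$ variables. As $P$ is a combination of products $e_{d_1}(w_1)\cdots e_{d_j}(w_j)$ with $\sum_i d_i\le k$, it follows that $\|P\|_4\le(4C_2)^k\|P\|_2$. For large $A$, (\ref{eq:tail}) and (\ref{eq:positive}) give $\E P>0$. \qed
\end{proof}

The last lemma uses symmetrization~\cite{mp}. For unbiased bits, a sharper statement is in~\cite{bhlv}.

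\begin{lemma}\label{lem:bits}
The following holds if $A_\varepsilon$ is large enough in terms of $\varepsilon$. Let $B_1,\dots,B_n$ be independent Bernoulli$(\rho)$ variables, with $\rho\le1/2$ and $m=\rho n\ge A_\varepsilon k^2$. If a polynomial $F$ of degree at most $k$ is positive at all $x\in\{0,1\}^n$ with $|\sum_ix_i-m|\le\varepsilon m$, then $\E F(B)>0$.
\end{lemma}

\begin{proof}
Let $N=\sum_iB_i$. Given $N=j$, a product of $d$ distinct bits has mean $\binom jd/\binom nd$. So $g(j)=\E[F(B)\mid N=j]$ is a polynomial in $j$ of degree at most $k$. It is positive at the integers of the window $|j-m|\le\varepsilon m$. Let $\Gamma$ be the contribution of this window to $\E g(N)$.

For large $A_\varepsilon$, the range $|j-m|\le2\sqrt m$ lies in the window. It contains at most $5\sqrt m$ integers and has probability at least $3/4$. Its integers of probability at least $1/(20\sqrt m)$ thus carry probability at least $1/2$. Every binomial point mass is at most $C/\sqrt m$, so there are at least $k+1$ such integers $j_0,\dots,j_k$. They satisfy $0<\sum_ig(j_i)\le20\sqrt m\,\Gamma$.

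Now let $\Delta=|j-m|>\varepsilon m$. Lagrange interpolation at $j_0,\dots,j_k$ gives $|g(j)|\le20\sqrt m\,(2\Delta)^k\Gamma$. Chernoff's bound gives $\Pr[N=j]\le e^{-\Delta^2/(2m+\Delta)}\le e^{-\varepsilon\Delta/3}$. Since $k\le\sqrt m\le\sqrt{\Delta/\varepsilon}$ and $\Delta>\varepsilon A_\varepsilon$, the product of these bounds is at most $e^{-\varepsilon\Delta/6}\Gamma$ for large $A_\varepsilon$. Enlarging $A_\varepsilon$ if needed, the sum over all $j$ outside the window is less than $\Gamma$. \qed
\end{proof}

\begin{proof}[of Theorem~\ref{thm:mask}]
We first match moments using product laws. Let $\rho=J/n\le1/2$. Let $S$ equal $M$ with probability $1/M$ and $0$ otherwise, so that $\E S=1$ and $\operatorname{Var}S\le M$. On polynomials of degree at most $k$, define
\[
 \Phi(g)=\frac{1-\rho}{\rho}\big(\E g(S/T)-g(1/T)\big).
\]
Both $S/T$ and $1/T$ lie in $[0,1]$. Taylor's theorem and Lemma~\ref{lem:krein} give, for large $A$,
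\[
 |\Phi(g)|\le\frac{nM}{2JT^2}\sup_{[0,1]}|g''|=\frac1{2A^2}\sup_{[0,1]}|g''|\le\frac12\int|g|\dd\mu .
\]
By the Hahn--Banach theorem, $\Phi(g)=\int gh\dd\mu$ for a function $h$ with $|h|\le1/2$. As $\Phi(1)=0$, the measure $\nu_0=(1+h)\mu$ is a probability measure. Put $\nu_1=\mu$. Take independent variables $B_i\sim\mathrm{Bernoulli}(\rho)$, $S_i\sim S$ and $W_i^j\sim\nu_j$, and set
\[
 V_i^0=B_iTW_i^0+(1-B_i),\qquad V_i^1=B_iTW_i^1+(1-B_i)S_i .
\]
The definition of $\Phi$ gives $\E g(V_i^0/T)=\E g(V_i^1/T)$ whenever $\deg g\le k$. By independence,
\begin{equation}\label{eq:match}
 \E P(V^0)=\E P(V^1)\qquad\text{whenever }\deg P\le k .
\end{equation}

Now suppose that the theorem fails. The masks of $\mathbf 1$ and the masks of sparse vectors form two compact sets. Map each vector to its list of monomials of degree at most $k$. The two images have disjoint convex hulls, since a common point would give $U^0$ and $U^1$. So some $P$ of degree at most $k$ is negative on all masks of $\mathbf 1$ and positive on all masks of sparse vectors.

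The function $P(V^1)$ has degree at most $k$ in each of the groups $(W_i^1)$, $(B_i)$ and $(S_i)$. We average over them in turn.
\begin{enumerate}
\item If $(S_i)$ is sparse and $\sum_iB_i\le2J$, the average over $(W_i^1)$ is positive, by Lemma~\ref{lem:noise}.
\item If $(S_i)$ is sparse, the further average over $(B_i)$ is positive, by Lemma~\ref{lem:bits} with $m=J$.
\item The full average is positive, by Lemma~\ref{lem:bits} for the bits $S_i/M$, with $m=n/M\ge J$.
\end{enumerate}
The first two steps, applied to $-P(V^0)$, give $\E P(V^0)<0$. This contradicts (\ref{eq:match}). \qed
\end{proof}

\section{Proof of Corollary~\ref{cor:sdu}}

\begin{proof}
Apply Theorem~\ref{thm:mask} and (\ref{eq:normalize}) with $n=L$, $\varepsilon=1/2$, $M=4/\delta$, $J=A_\varepsilon k^2$ and $z(u)=u/L$. For small $c_0$ we have $J\le n/M$, and the right side of (\ref{eq:mass}) is at most $\delta$. Masks of $\mathbf1$ then give distributions within $\delta$ of uniform. Masks of sparse vectors have support of size at most $\delta L$. This proves the first part.

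For the lower bound in the second part, take the priors of the first part for $\delta/4$. Replace each $p$ by $p'=(1-\delta/4)p+(\delta/4)q$, with $q$ uniform. The moments of $p'$ up to degree $k$ still agree. The distance of $p'$ from $q$ is at most $\delta/4$ under the first prior, and at least $1-\delta/2$ under the second.

Suppose that $F$ has degree at most $k\le c_0\sqrt L$ and has the required signs. Draw $x\sim p'^{\otimes N}$. By Hoeffding's inequality and a union bound over subsets of $[L]$, the empirical distribution is farther than $\delta/2$ from $p'$ with probability at most $2^Le^{-N\delta^2/2}\le e^{-L}$, for large $C$. On a product of finite spaces whose atoms have probability at least $\theta$, functions of degree $k$ satisfy $\|F\|_4\le(\sqrt3\,\theta^{-1/4})^k\|F\|_2$~\cite[Chapter 10]{od}. Here $\theta=\delta/(4L)$, and $4(36L/\delta)^ke^{-L}<1$ for large $L$. By (\ref{eq:positive}), $\E F(x)$ is positive for every $p'$ from the first prior and negative for every $p'$ from the second. But $\E F(x)$ is a polynomial of degree at most $k$ in $p'$, a contradiction.

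For the upper bound, use $1-\BC_{1/2}\le\mathrm{TV}\le(1-\BC_{1/2}^2)^{1/2}$. The empirical distribution $\hat p$ has $D_{1/2}(\hat p\Mid q)\le1/4$ on lists of the first kind, and $D_{1/2}(\hat p\Mid q)\ge1/3$ on the second. With $g$ from Lemma~\ref{lem:poly} for $\beta=1/2$, $K=L$ and $R=1.1$, the polynomial $0.3-L^{-1}\sum_yg(L\hat p_y)$ has the required signs. \qed
\end{proof}

\section{Proof of Theorem~\ref{thm:bhatta}}

\begin{proof}
All constants depend only on $\beta$ and $\gamma$. Note that $b-a\ge\gamma b/2$. With $\beta_0=\min\{\beta,1-\beta\}$, the weighted AM--GM inequality gives
\begin{equation}\label{eq:young}
 f_\beta(u)\ge\beta_0(\sqrt u-1)^2 .
\end{equation}

\paragraph{The critical mass.}
The function $d$ is jointly convex and vanishes exactly on the diagonal. Hence $w(m,a)\ge m$ is jointly concave and non-decreasing in each argument. So $G$ is concave and non-decreasing in each argument, with $G(m,0)=m$ and
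\begin{equation}\label{eq:scale}
 G(\theta m,a)\le\theta^{1-\beta}G(m,a)\qquad(0<\theta\le1).
\end{equation}
Thus $G(\cdot,a)$ is continuous and strictly increasing on $(0,1)$. As it lies between $m$ and $m^{1-\beta}$, there is a unique $m^\star$, and $m^\star\le b-a$. Since $d(w,m)\ge mf_\beta(w/m)$, (\ref{eq:young}) gives
\begin{equation}\label{eq:w}
 w(m,a)\le\big(\sqrt m+\sqrt{a/\beta_0}\big)^2 .
\end{equation}
In particular, $w(m,a)\le Cb$ for $m\le2b$. So $\gamma b/2\le(Cb)^\beta(m^\star)^{1-\beta}$, which gives $m^\star\ge c_1b$ for a constant $c_1>0$.

\paragraph{Upper bound.}
Let $m=(1-\gamma)m^\star$ and $t=t_q(m)$. The set $H=\{y:q_y\ge t\}$ is finite, and $q(H)\ge1-m$. Pass each label through the following channel. A label in $H$ is kept with probability $\theta=(1-m)/q(H)\in[\gamma,1]$, and in every other case the label is replaced by a new symbol $\bot$.

Let $\bar p,\bar q$ be the images of $p,q$, and let $\bar D=D_\beta(\bar p\Mid\bar q)$. Then $\bar q_\bot=m$, and
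\[
 \BC_\beta(\bar p\Mid\bar q)=\theta\sum_{y\in H}p_y^\beta q_y^{1-\beta}+\bar p_\bot^\beta m^{1-\beta}\le\BC_\beta(p\Mid q)+\bar p_\bot^\beta m^{1-\beta}.
\]
Data processing gives $d(\bar p_\bot,m)\le\bar D\le D_\beta(p\Mid q)$. Therefore
\[
 \bar D\le D_\beta(p\Mid q)\le\bar D+G(m,\bar D).
\]
If $\bar D\le a+2\xi b$ for some $\xi>0$, then concavity and (\ref{eq:scale}) give
\[
 D_\beta(p\Mid q)\le a+(1-\gamma)^{1-\beta}(b-a)+2\xi b+\big(G(m,2\xi b)-m\big).
\]
By (\ref{eq:w}), the last bracket is at most $b\cdot o(1)$ as $\xi\to0$, uniformly over $m\le b$. So we can fix a constant $\xi\in(0,1]$ that makes the right side less than $b$. Then $D_\beta(p\Mid q)\ge b$ implies $\bar D>a+2\xi b$.

Every atom of $\bar q$ is at least $\min\{\gamma t,m\}$, and $a/m\le C$. By (\ref{eq:young}), $\bar D\le a$ therefore forces all ratios $\bar p_y/\bar q_y$ to be at most $K=C(1+a/t)$. Take $g$ from Lemma~\ref{lem:poly} with this $K$ and $R=1+\xi b/a$, and put $Q(p)=\sum_y\bar q_y\,g(\bar p_y/\bar q_y)$.

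If $D_\beta(p\Mid q)\le a$, then $Q(p)\le R\bar D\le a+\xi b$. If $D_\beta(p\Mid q)\ge b$, then $Q(p)\ge\bar D>a+2\xi b$. So $Q$ yields a consistent loss. Its degree is at most $C(1+\sqrt{Ka/b})\le C'(1+a/\sqrt{bt})$.

\paragraph{Lower bound.}
Put $\gamma'=\frac\gamma2\big((1+\gamma/2)^{1-\beta}-1\big)$ and $\xi=\gamma'/4$. We will choose constants $\varepsilon\le1/4$ and $M\ge2$, and then $c_0$. Let $t=t_q((1+\gamma)m^\star)$, which is defined as $(1+\gamma)m^\star<1$. Suppose that $1\le k\le c_0a/\sqrt{bt}$. Then $t\le c_0^2b/k^2$.

The labels with $q_y\le t$ have mass at least $(1+\gamma)m^\star$. From them, greedily form disjoint finite blocks, each of mass in $[t/\varepsilon,(1+\varepsilon)t/\varepsilon]$. Stop when their total mass $m$ first reaches $(1+\gamma/2)m^\star$. For small $c_0$ we have $(1+\varepsilon)t/\varepsilon<\gamma m^\star/2$, so the process succeeds and $m\le(1+\gamma)m^\star$. The number of blocks is $n\ge\varepsilon c_1b/(2t)$, and each block has mass within a factor $1+\varepsilon$ of $m/n$.

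Let $w=w(m,(1-\xi)a)\le Cb$. Let $p^\circ$ equal $(w/m)q$ on the blocks and $\frac{1-w}{1-m}q$ elsewhere, so that $D_\beta(p^\circ\Mid q)=d(w,m)\le(1-\xi)a$. Define $z(u)$ by multiplying $p^\circ$ by $u_i$ on block $i$. Apply Theorem~\ref{thm:mask} with $J=A_\varepsilon k^2$, which is at most $n/M$ for small $c_0$. By (\ref{eq:mass}), the mass of $z(u)$ on the masked blocks is at most
\begin{equation}\label{eq:noise}
 2wA^2\sqrt{MJ/n}\le C_{\varepsilon,M}\,k\sqrt{bt}\le C_{\varepsilon,M}\,c_0a\le\xi a ,
\end{equation}
again for small $c_0$. By (\ref{eq:normalize}), it remains to bound the divergence of $p=z(u)/|z(u)|$.

If $u$ is a mask of $\mathbf1$, then $z(u)\ge p^\circ$ and $|z(u)|\le1+\xi a$. Hence $\BC_\beta(p\Mid q)\ge\BC_\beta(p^\circ\Mid q)-\xi a$, and $D_\beta(p\Mid q)\le a$.

If $u$ is a mask of a sparse vector, the mass of $z(u)$ on the blocks lies between $(1-2\varepsilon)w$ and $2w+\xi a\le Cb$. In particular, $|z(u)|^{-\beta}\le1+4\varepsilon w$. The blocks with $u_i\neq0$ have $q$-mass at most $8m/M$. By H\"older's inequality, they contribute at most $CbM^{\beta-1}$ to $\sum_yz_y^\beta q_y^{1-\beta}$. Therefore
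\begin{equation}\label{eq:far}
 D_\beta(p\Mid q)\ge\underbrace{1-(1-w)^\beta(1-m)^{1-\beta}}_{E}-\,Cb\,(\varepsilon+M^{\beta-1}),
\end{equation}
where $C$ does not depend on $\varepsilon$ or $M$. If $w=1$, then $E=1\ge(1+\gamma)b$. Otherwise $d(w,m)=(1-\xi)a$, and concavity with (\ref{eq:scale}) gives
\begin{align*}
 E&=(1-\xi)a+G(m,(1-\xi)a)\ge(1-\xi)\big(a+G(m,a)\big)\\
  &\ge(1-\xi)\big(a+(1+\gamma/2)^{1-\beta}(b-a)\big)\ge(1-\xi)(1+\gamma')b .
\end{align*}
In both cases $E\ge(1+\gamma'/2)b$. Choose $\varepsilon$ and $M$ so that $C(\varepsilon+M^{\beta-1})\le\gamma'/2$ in (\ref{eq:far}). Then $D_\beta(p\Mid q)\ge b$, and we have a $k$-blind pair. \qed
\end{proof}

\section{Proof of Theorem~\ref{thm:zipf}}

\begin{proof}
Write $\alpha=\alpha(q)$, and suppose first that $(1-\alpha)b>a$. Choose $s\in(\alpha,1)$, $R>1$ and $\xi>0$ with $Ra+\xi<(1-s)b-\xi$. Choose a non-empty finite set $H$ with $\sum_{y\notin H}q_y^s\le\xi$. From $p_y\le1$ and $p_y\log(p_y/q_y^s)-p_y+q_y^s\ge0$, we get
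\[
 (1-s)\,p_y\log(1/q_y)-q_y^s\le q_yf_1(p_y/q_y)\le p_y\log(1/q_y)+q_y^s .
\]
Take $g$ from Lemma~\ref{lem:poly} with $\beta=1$, this $R$ and $K=\max_{y\in H}1/q_y$, and put
\[
 Q(p)=\sum_{y\in H}q_y\,g(p_y/q_y)+(1-s)\sum_{y\notin H}p_y\log(1/q_y).
\]
This is the expectation of a function of finitely many labels that is bounded below. Summing the bounds above gives $(1-s)\KL(p\Mid q)-\xi\le Q(p)\le R\cdot\KL(p\Mid q)+\xi$. So $Q$ yields a consistent loss.

Now suppose that $(1-\alpha)b<a$, so that $\alpha>0$. Choose $s\in(0,\alpha)$, $\varepsilon\in(0,1/2]$ and $\theta>0$ with
\[
 \theta(1-s+\varepsilon)<a,\qquad\theta(1-\varepsilon)>b .
\]
For infinitely many integers $j$, at least $e^{sj}$ labels satisfy $e^{-j-1}<q_y\le e^{-j}$. Otherwise $\sum_yq_y^{s'}$ would converge for every $s'>s$. For such a $j$, take $n=\lceil e^{sj}\rceil$ of these labels, $y_1,\dots,y_n$.

Fix $k$, and put $J=A_\varepsilon k^2$, $\delta=\varepsilon^2/(A^4J)$ and $M=\delta n$. Theorem~\ref{thm:mask} applies for large $j$, and the right side of (\ref{eq:mass}) equals $\varepsilon$. Let $z(u)$ be $q$ with extra mass $v_i=\theta u_i/(jn)$ added at $y_i$. On every mask, $\sum_iv_i\le2\theta/j$. Also $0\le q_{y_i}\log(1+v_i/q_{y_i})\le v_i$. So as $j\to\infty$, uniformly over masks, $p=z(u)/|z(u)|$ satisfies
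\[
 \KL(p\Mid q)=(1+o(1))\sum_iv_i\log(1+v_i/q_{y_i})+o(1).
\]
The logarithm is always at most $j+O(1)$, and it is at most $(1-s)j+O(1)$ when $u_i=1$. Hence masks of $\mathbf1$ give $\KL\le\theta(1-s+\varepsilon)+o(1)$. When $u_i\ge M$, the logarithm is at least $\log(\theta\delta e^j/j)=(1-o(1))j$. In a mask of a sparse vector, these coordinates sum to at least $(1-\varepsilon)n$, which gives $\KL\ge\theta(1-\varepsilon)-o(1)$. For large $j$, (\ref{eq:normalize}) gives a $k$-blind pair. \qed
\end{proof}

\section{Proof of Theorem~\ref{thm:flat}}

\begin{proof}
Constants may depend on $a$ and $b$. If $\KL(p\Mid q)\le a$, then $f_1(Lp_y)\le aL$ for each $y$, and so $Lp_y\le K=CL/\log L$. Take $g$ from Lemma~\ref{lem:poly} with $\beta=1$ and $R=\sqrt{b/a}$. Then $L^{-1}\sum_yg(Lp_y)$ is at most $\sqrt{ab}$ when $\KL\le a$, and at least $b$ when $\KL\ge b$. Its degree is $O(\sqrt{L/\log L})$.

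For the lower bound, let $k\le c_0\sqrt{L/\log L}$. Apply Theorem~\ref{thm:mask} with $n=L$, $\varepsilon=1/2$, $M=4e^b$ and $J=\delta L$, for a constant $\delta\le1/M$ chosen below. The hypothesis $A_\varepsilon k^2\le J$ holds for large $L$, and $T=A\sqrt{M/\delta}$. Let $z(u)=u/L$ and $p=z(u)/|z(u)|$.

A mask of a sparse vector has at most $e^{-b}L$ non-zero coordinates, so $\KL(p\Mid q)\ge b$. For a mask of $\mathbf1$ we have $|z(u)|\ge1$, and hence
\[
 \KL(p\Mid q)\le\frac1L\sum_{i\in I}Tw_i\log(Tw_i).
\]
By (\ref{eq:mask}), the $w_i\le J/k^2$ have sum of squares at most $AJ$, and the other $w_i$ have sum at most $Ak^2$. Using $w\log(Tw)\le w^2(1+\log T)$ for the first group, we obtain
\[
 \KL(p\Mid q)\le A\delta T(1+\log T)+\frac{ATk^2\log(ATk^2)}{L}.
\]
The first term tends to zero with $\delta$, so we fix $\delta$ to make it at most $a/2$. For small $c_0$, the second term is also at most $a/2$. By (\ref{eq:normalize}), a $k$-blind pair exists. \qed
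\end{proof}

\end{document}
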